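\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\vnom}{v^{\mathrm{nom}}}
\newcommand{\vpar}{v^{\mathrm{par}}}
\newcommand{\xmin}{\underline{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\PROBE}{\texttt{PROBE}}
\newcommand{\FLAT}{\texttt{FLATTEN}}

\begin{document}

\title{Voltage Headroom for Violation-Free Online Control\\of Unknown, Fully Actuated, Linearized Radial Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-mistake guarantees for online voltage control bound how often voltage limits are violated while the grid is learned, but not how far the voltages stray. We ask how wide the limits must be for no violation to occur at all. We study the linearized model of a radial grid with $n$ buses in which every bus is metered and has an inverter that does not saturate. Line reactances are known up to a fixed factor $\kappa>1$, and an adversary who sees the control actions moves each squared voltage by at most $\eta$ per step. Starting from nominal voltage, the smallest half-width that a randomized controller can respect forever is $2^{\Theta(\sqrt{\log n})}\eta$, which is more than any power of $\log n$ and less than any power of $n$. The upper bound is attained with high probability by a polynomial-time controller that is told nothing about the topology. The lower bound is asymptotic in $n$ and holds for every controller, even on a single feeder whose topology is known.
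\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{quipment} on a distribution grid tolerates only a narrow range of voltages, and inverters are increasingly asked to hold voltages in that range by adjusting their reactive power. The right adjustment depends on the topology and the line reactances, which operators often know poorly. Yeh, Yu, Shi, and Wierman \cite{yeh2024,yeh2022} showed that enough of this information can be acquired in closed loop. Building on consistent model chasing \cite{ho2021}, they designed a controller that violates the limits only finitely many times under adversarial load changes.

However, their guarantee is silent on the size of the violations, which they report only in simulation. One large excursion can do more harm than many small ones. We therefore ask a different question about the same model: \emph{if loads move each voltage by at most $\eta$ per step, how much headroom between the nominal voltage and the limits does a learning controller need in order to never violate them?} With an exact model, $\eta$ is enough. With an inexact one, the errors of all the lines along a feeder add up. Section~\ref{sec:case} gives an $n$-bus example in which the controller of \cite{yeh2024}, run with no ramping cost, produces an excursion of order $n\eta$.

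Several lines of work bound the state of an unknown system. The framework of \cite{ho2021} includes a general worst-case state bound, and \cite{yu2023} stabilizes unknown networked systems under adversarial disturbances. For unstructured linear systems, the cost of learning can be exponential in the dimension \cite{chen2021}. Closest to our question, Ho \cite{ho2026} recently found the exact minimax peak of a scalar system with an unknown pole and left higher dimensions open. In our system the uncertainty is in the input matrix, and the issue is how the peak scales with the number of buses. Growth with network size also appears in the string stability literature \cite{farnam2018,pates2018}, where controllers are restricted to local information. In contrast, our lower bound applies to centralized controllers that see the whole state.

Within power systems, feedback methods can be made safe at convergence under a bounded model error \cite{zhang2025}, and local gains can be learned without losing stability \cite{dong2026}. Another approach identifies the grid by inverter probing \cite{cavraro2018}, and probes can be screened for voltage compliance when a grid model is available \cite{bhela2018}. The protocol of \cite{cavraro2018} spends at least one step on each leaf, and in our model the voltage may drift by $\eta$ in each of those steps. To our knowledge, no earlier work gives a violation-free guarantee with subpolynomial headroom in this model, or a lower bound that grows with $n$.

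\subsection{Contributions}

For linearized radial grids with full metering, unsaturated inverters at all buses, and reactances known up to a fixed factor $\kappa>1$, we show that the required headroom is $2^{\Theta(\sqrt{\log n})}\eta$ (Theorem~\ref{thm:main}). All logarithms are to base 2.
\begin{enumerate}
\item We give a randomized controller that needs no knowledge of the topology. With high probability, it keeps the voltage within $2^{\sqrt{2\log n}}\,\mathrm{polylog}(n\kappa)\,\eta$ of nominal forever, apart from any initial deviation, which decays at an explicit rate. If the topology is known, the controller is deterministic.
\item For large $n$, we show that every controller can be forced into a deviation of $2^{\sqrt{\log n}/12}\eta$ on a path with known topology, by a disturbance that reacts to its actions. Thus an unknown topology can affect only the constant in the exponent.
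\end{enumerate}

\section{Model}

We use the model of \cite{yeh2024}. The grid is a tree $G$ on the buses $\{0,1,\dots,n\}$, rooted at the substation $0$. Line $e$ has reactance $x_e>0$, and $\mathcal{P}_i$ is the set of lines between the substation and bus $i$. Under the simplified DistFlow equations \cite{baran1989}, the squared voltage magnitudes satisfy
\[
v(t+1)=Xq^c(t)+\vpar(t),\qquad X_{ij}=2\sum_{e\in\mathcal{P}_i\cap\mathcal{P}_j}x_e ,
\]
where $q^c$ is the controlled reactive power and $\vpar$ collects all exogenous effects. In terms of the increments $u(t)=q^c(t)-q^c(t-1)$ and $w(t)=\vpar(t)-\vpar(t-1)$,
\begin{equation}\label{eq:dyn}
v(t+1)=v(t)+Xu(t)+w(t),\qquad t\ge1 .
\end{equation}
A controller chooses $u(t)$ as a measurable function of $v(1),\dots,v(t)$ and a private random seed. It aims to keep $v(t)$ near a nominal vector $\vnom$. Throughout, $\norm{\cdot}$ is the maximum norm.

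We call $\ell_e=2x_e$ the \emph{length} of line $e$. We give every vector a coordinate for bus $0$ and pad $X$ with a zero row and column, so that $(Xu)_0=0$ and an injection at bus $0$ has no effect. Let $\pi_{ji}(l)$ be the distance from $j$ to the bus on the $j$--$i$ path that is nearest to $l$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $j$ is a child of $i$, then $X(\ee_j-\ee_i)$ equals $\ell_{ij}$ on the subtree rooted at $j$ and $0$ elsewhere.
\item If $\sum_l u_l=0$, then $(Xu)_i-(Xu)_j=\sum_l\pi_{ji}(l)u_l$. Indeed, $X_{il}-X_{jl}-\pi_{ji}(l)$ does not depend on $l$.
\item If $u$ sums to zero and is supported on a set $C$, then each $(Xu)_i$ is a convex combination of the values $(Xu)_l$, $l\in C$, with weights that do not depend on $u$. Indeed, $Xu$ is harmonic outside $C$ for the conductances $1/\ell_e$.
\end{enumerate}

\section{Violation-Free Online Voltage Control}

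\subsection{Algorithm}

The controller knows a disturbance bound $\eta$ and an interval $[\xmin,\kappa\xmin]$ containing all reactances. To describe it, we shift and rescale so that $\vnom=0$, $\eta=1$, and $\ell_e\in[1,\kappa]$. Set
\begin{equation}\label{eq:param}
W=\bigl\lceil 2^{\sqrt{(\log n)/2}}\,\bigr\rceil,\qquad k=\min\{j: W^j>n\},\qquad \delta=\frac{1}{32W^2}.
\end{equation}
Both $W^2$ and $2^k$ are at most $4\cdot2^{\sqrt{2\log n}}$.

The basic operation is $\PROBE(u,\xi)$. It applies the action $u/\xi$, records $y=\xi\,(v(t+1)-v(t))$, and then applies $-u/\xi$. It takes two steps, leaves the injection unchanged, and returns $y$ with $\norm{y-Xu}\le\xi$. Its \emph{amplitude} $\norm{Xu}/\xi$ is the voltage displacement that it briefly causes.

\begin{definition}[Skeleton]
A skeleton consists of a set $F$ of lines of $G$, the partition of the buses into the components of $G-F$, called \emph{cells}, and estimates $\hat\ell_e$ with $|\ell_e/\hat\ell_e-1|\le\delta$ for $e\in F$. The \emph{depth} of a cell is the number of lines of $F$ between it and the substation.
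\end{definition}

A skeleton determines the following objects for $0\le j\le k$. Let $F_j$ be the set of lines of $F$ whose downstream cell has depth divisible by $W^{k-j}$, so that $\emptyset=F_0\subseteq\dots\subseteq F_k=F$. Let $\Hc_j$ be the space of vectors that vanish at bus $0$ and are constant on each component of $G-F_j$. For $y$ with $y_0=0$, let $P_jy\in\Hc_j$ take, on each such component, the value of $y$ at the component's most upstream bus. The map $P_j$ is linear, fixes $\Hc_j$, and does not increase $\norm{\cdot}$. Finally, let
\[
\hat Bg=\sum_{(i,l)\in F}\frac{g_l-g_i}{\hat\ell_{il}}\,(\ee_l-\ee_i).
\]
If the estimates were exact, this injection would produce the voltage change $g\in\Hc_k$.

\begin{algorithm}[ht]
\caption{Violation-Free Voltage Controller}\label{alg:main}
Subroutine $\FLAT(u,h,j,a)$
\begin{enumerate}[leftmargin=*]
\item For $i=1,\dots,j$, with $A_i=2aW^{j-i}$:
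\[
y\leftarrow\PROBE(u,A_i/4),\qquad g\leftarrow P_i(y-h),\qquad u\leftarrow u-\FLAT(\hat Bg,\,g,\,i-1,\,A_i/8).
\]
\item Return $u$.
\end{enumerate}
Procedure
\begin{enumerate}[leftmargin=*]
\item Start from $F=\emptyset$, so that all buses form one cell.
\item While some cell has more than one bus, do the following in all such cells $\Gamma$ at once.
\begin{enumerate}
\item Find a bus $c$ whose removal splits $\Gamma$ into \emph{branches} of at most $|\Gamma|/2$ buses (Lemma~\ref{lem:locate}).
\item Find the branches (Lemma~\ref{lem:branch}).
\item Find the neighbor of $c$ in each branch (Lemma~\ref{lem:locate}).
\item Estimate the lines from $c$ to these neighbors (Lemma~\ref{lem:calib}) and add them to the skeleton.
\end{enumerate}
\item Read $h=-v(t)$. If $h=0$, apply the action $0$. Otherwise run $\FLAT(\hat Bh,\,h,\,k-1,\,\norm{h}/(16W))$ and apply its output without undoing it. Repeat this step forever.
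\end{enumerate}
\end{algorithm}

Intuitively, a correction computed from the estimates cannot be tried at full size, because its errors accumulate along the feeder. \FLAT{} first tries it at a tiny size, at which only the long-range error is visible. It cancels that error, magnifies by $W$, and repeats at the next finer range. Each cancellation is itself an inexact correction and must be cleaned in the same way. The recursion has the shape of a multigrid cycle \cite{brandt1977} and uses about $2^k$ probes, during which the load keeps drifting. Larger probes allow fewer levels, and \eqref{eq:param} balances the two costs.

\subsection{Assumptions}

\begin{assumption}\label{as:noise}
$\norm{w(t)}\le\eta$ for all $t$, where $\eta>0$ is known. The disturbance $w(t)$ may depend on the grid and on $u(1),\dots,u(t)$, but has no other access to the controller's seed.
\end{assumption}

For deterministic controllers, this is the same as allowing an arbitrary bounded sequence, as in \cite{yeh2024}.

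\begin{assumption}\label{as:grid}
The grid is a fixed tree, and $x_e\in[\xmin,\kappa\xmin]$ for every line, where $\xmin>0$ and $\kappa\ge1$ are known.
\end{assumption}

\begin{assumption}\label{as:act}
Every bus is metered and has a controllable reactive power injection with no limit.
\end{assumption}

The last assumption is stronger than the feasibility assumption of \cite{yeh2024}, and it isolates the cost of learning from the cost of saturation. A finite reserve is in fact enough. Let $q^\circ(t)=X^{-1}(\vnom-\vpar(t))$ be the injection that would hold the voltage exactly at nominal. Since $X^{-1}$ is the grounded Laplacian with weights $1/\ell_e$, any trajectory that stays within $H\eta$ of nominal has $|q^c_i(t)-q_i^\circ(t)|\le\deg(i)H\eta/\xmin$.

\subsection{Main result}

\begin{definition}[Headroom]
$H^\star(n,\kappa)$ is the infimum of all $H$ for which some controller has the following property. For every grid and disturbance allowed by Assumptions~\ref{as:noise}--\ref{as:act}, if $v(1)=\vnom$, then $\sup_t\norm{v(t)-\vnom}\le H\eta$ with probability at least $1/2$.
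\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:act} hold.
\begin{enumerate}[label=(\alph*)]
\item Let $n\ge2$ and $0<\alpha\le1/2$, and put $H=C_0\,2^{\sqrt{2\log n}}\log n\,\log(n\kappa)\log(n\kappa/\alpha)$, where $C_0$ is an absolute constant. With probability at least $1-\alpha$, Algorithm~\ref{alg:main} ensures that
\begin{equation}\label{eq:upper}
\norm{v(t)-\vnom}\le 2^{-\lfloor t/H\rfloor}\norm{v(1)-\vnom}+H\eta\qquad\text{for all }t\ge1 .
\end{equation}
If the topology is known, Steps 2a--2c can be skipped. The controller is then deterministic and \eqref{eq:upper} always holds.
\item Fix $\kappa>1$ and let $n$ be sufficiently large. Suppose that $G$ is known to be the path $0,1,\dots,n$ and that $v(1)=\vnom$. For every controller, there are admissible reactances and an admissible disturbance such that
\[
\sup_t\norm{v(t)-\vnom}>2^{\sqrt{\log n}/12}\,\eta
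\]
with probability $1-o(1)$ as $n\to\infty$, uniformly over controllers.
\end{enumerate}
In particular, $H^\star(n,\kappa)=2^{\Theta(\sqrt{\log n})}$ for every fixed $\kappa>1$, and the same is true if the topology is given to the controller.
\end{theorem}

Part (a) gives an explicit time after which any limits wider than $H\eta$ are respected, which a bound on the number of mistakes does not provide. Each step uses a number of arithmetic operations that is polynomial in $n$ and $\log(\kappa/\alpha)$.

Part (b) also applies to controllers with injection limits, and the instances behind it satisfy all the assumptions of \cite{yeh2024}. The matrices $X$ of a fixed path form a compact convex set, and our $\vpar$ stays in a cube. For voltage limits $\vnom\pm H\eta$ with $H>1$ and large enough injection limits, their feasibility assumption holds with margin $\epsilon=(H-1)\eta$. Hence even a margin of $\mathrm{polylog}(n)\,\eta$ does not allow their finite-mistake guarantee to be improved to zero mistakes.

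\section{Proofs}

We first analyze \FLAT{} and show that it lets us experiment in all cells at once. We then use such experiments to grow the skeleton, which proves part (a). The last two subsections prove part (b).

\subsection{Canceling accumulated errors}

Let $g\in\Hc_j$. By (F1), the error $r=X\hat Bg-g$ lies in $\Hc_j$ and changes by at most $2\delta\norm{g}$ across each line of $F_j$. For $i\le j$, a downstream path inside a component of $G-F_i$ contains fewer than $W^{j-i}$ lines of $F_j$. Therefore
\begin{equation}\label{eq:smooth}
\norm{r-P_ir}\le2\delta W^{j-i}\norm{g},\qquad 0\le i\le j .
\end{equation}

\begin{lemma}[\FLAT{} is accurate and safe]\label{lem:flat}
Let $0\le j\le k$, $a>0$, $h_0=0$, and $\norm{h}\le16Wa$. Suppose that $r=Xu-h$ satisfies $\norm{r-P_ir}\le aW^{j-i}$ for $0\le i\le j$. Then $u'=\FLAT(u,h,j,a)$ satisfies
\[
X(u'-u)\in\Hc_j,\qquad \norm{Xu'-h}\le2a .
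\]
The call makes $2^j-1$ probes, each of amplitude at most $36W$.
\end{lemma}
\begin{IEEEproof}
We use induction on $j$. Let $z_i$ be the value of $Xu-h$ after $i$ passes of the loop. We claim that $z_i\in r+\Hc_i$ and $\norm{z_i}\le A_i=2aW^{j-i}$. This holds for $z_0=r$ because $P_0r=0$, which also settles the case $j=0$.

In pass $i$ we have $\norm{g-P_iz_{i-1}}\le A_i/4$, so $\norm{g}\le A_{i-1}+A_i/4\le2WA_i=16W(A_i/8)$. By \eqref{eq:smooth}, the error $r'=X\hat Bg-g$ satisfies
\[
\norm{r'-P_mr'}\le 4\delta W^{i-m+1}A_i=(A_i/8)\,W^{(i-1)-m},\qquad 0\le m\le i-1 .
\]
So the inner call meets the hypotheses, and its output $\tilde u$ has $X\tilde u\in\Hc_i$ and $\norm{X\tilde u-g}\le A_i/4$. Thus $z_i=z_{i-1}-X\tilde u\in r+\Hc_i$. Moreover,
\[
z_i=(z_{i-1}-P_iz_{i-1})+(P_iz_{i-1}-g)+(g-X\tilde u).
\]
The first term equals $r-P_ir$, because $P_i$ fixes $\Hc_{i-1}$. The three terms therefore have norms at most $A_i/2$, $A_i/4$, and $A_i/4$. This proves the claim, and $i=j$ gives the stated bounds.

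The vector probed in pass $i$ has $\norm{Xu}\le A_{i-1}+16Wa\le9WA_i$, so the amplitude is at most $36W$. Pass $i$ makes $2^{i-1}$ probes in total.
\end{IEEEproof}

Call an injection \emph{balanced} if it sums to zero on every cell. If $i$ and $j$ lie in the same cell, then $\pi_{ji}$ is constant on every other cell. By (F2), the voltage differences that a balanced injection creates inside a cell depend only on the injection in that cell. We call the following procedure an \emph{experiment}.

\begin{lemma}[Cells can be probed in parallel]\label{lem:exp}
Let $u$ be balanced, and suppose that $|(Xu)_i-(Xu)_j|\le a$ whenever $i$ and $j$ share a cell. Given $a,\xi>0$, all these differences can be measured to within $\xi$ using $2^k$ probes of amplitude at most $\max\{36W,4a/\xi\}$.
\end{lemma}
\begin{IEEEproof}
No power flows on the lines of $F$, so $r=Xu$ does not change across them. A downstream path inside a component of $G-F_i$ meets at most $W^{k-i}$ cells, so $\norm{r-P_ir}\le aW^{k-i}$. By Lemma~\ref{lem:flat}, $u'=\FLAT(u,0,k,a)$ has $\norm{Xu'}\le2a$, and $X(u'-u)$ is constant on cells. Finish with $\PROBE(u',\xi/2)$.
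\end{IEEEproof}

\subsection{Growing the skeleton}

For a balanced, zero-mean Gaussian injection $u$, let $\rho(i,j)$ be the standard deviation of $(Xu)_i-(Xu)_j$. It satisfies the triangle inequality. We call the following procedure a \emph{stage at scale $D$}.

\begin{lemma}[Variances can be estimated]\label{lem:stage}
Let $0<\alpha'\le1/2$, and suppose that $\rho(i,j)\le2D$ whenever $i$ and $j$ share a cell. With probability at least $1-\alpha'$, a sequence of $O(\log(n/\alpha'))$ experiments gives estimates with $|\hat\rho(i,j)^2-\rho(i,j)^2|\le D^2/200$ for all such pairs, and all its probes have amplitude $O(W+\sqrt{\log(n/\alpha')})$.
\end{lemma}
\begin{IEEEproof}
Draw $m=\lceil C_1\log(n/\alpha')\rceil$ fresh copies of $u$, with $C_1$ a large constant. Gaussian and chi-squared tail bounds show that two things hold for all pairs with probability at least $1-\alpha'$. Every sampled difference is at most $a=D\sqrt m$ in absolute value, and the mean square of the sampled differences is within $D^2/400$ of $\rho(i,j)^2$. This event does not involve the disturbance. Run the experiments with this $a$ and $\xi=10^{-4}D$. The measurement errors change each mean square by at most $6D\xi+\xi^2\le D^2/400$.
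\end{IEEEproof}

The next two procedures start at $D=\kappa(n+1)^{3/2}$, halve $D$ after each stage, and stop once $D\le1/2$. Each uses $O(\log(n\kappa))$ stages, and we analyze them on the event that all stages succeed. The first combines two known ideas. Variances of voltage differences grow along the paths of a radial grid \cite{deka2018}, and the median of a tree wins every pairwise majority vote \cite{hansen1981}.

\begin{lemma}[Locating a bus]\label{lem:locate}
Let $\Gamma$ be a connected set of buses within a cell. We are given candidates $C\subseteq\Gamma$ and a set of voters in $\Gamma$. Suppose that some $c\in C$ has the following property: for each $i\in C\setminus\{c\}$, more than half of the voters $j$ have $c$ on the $i$--$j$ path. Then $c$ can be found with zero-sum injections supported on $C$.
\end{lemma}
\begin{IEEEproof}
Inject independent standard normal values on $C$, minus their average. By (F2),
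\[
\rho_C(i,j)^2=\min_{z\in\R}\sum_{l\in C}(\pi_{ji}(l)-z)^2=\frac1{2|C|}\sum_{l,l'\in C}(\pi_{ji}(l)-\pi_{ji}(l'))^2 .
\]
The first expression shows that $\rho_C$ can only decrease when $C$ shrinks, and that $\rho_C(i,j)^2\ge1/2$ for distinct $i,j\in C$. If $c$ lies on the $i$--$j$ path, then $\pi_{ji}=\pi_{jc}+\pi_{ci}$, and both summands are nondecreasing functions of $\pi_{ji}$. The second expression then gives
\begin{equation}\label{eq:super}
\rho_C(i,j)^2\ge\rho_C(i,c)^2+\rho_C(c,j)^2 .
\end{equation}

We maintain that $c\in C$ and $\rho_C\le D$ on $\Gamma\times\Gamma$. This holds at the start because $0\le\pi_{ji}\le n\kappa$. After a stage, delete every $i\in C$ for which some $i'\in C$ satisfies
\[
\hat\rho(i,j)^2>\hat\rho(i',j)^2+D^2/100
\]
for more than half of the voters $j$. By \eqref{eq:super}, $c$ is not deleted, while every $i$ with $\rho_C(i,c)^2>D^2/50$ is deleted on account of $i'=c$. The survivors are thus within $D/2$ of each other, and this remains true for the new $\rho_C$. By (F3), the bound extends to all of $\Gamma$. Once $D\le1/2$, only $c$ is left.
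\end{IEEEproof}

\begin{lemma}[Finding the branches]\label{lem:branch}
Given a cell $\Gamma$ and a bus $c\in\Gamma$, the components of $\Gamma-c$ can be found with zero-sum injections supported on $\Gamma$.
\end{lemma}
\begin{IEEEproof}
Start with $C=\Gamma\setminus\{c\}$. Inject independent standard normal values on $C$, and withdraw their sum at $c$. The differences $(Xu)_i-(Xu)_c$ have covariances
\[
\Sigma_C(i,j)=\sum_{l\in C}\pi_{ci}(l)\pi_{cj}(l)=\tfrac12\bigl(\rho(i,c)^2+\rho(j,c)^2-\rho(i,j)^2\bigr).
\]
We maintain that $\Sigma_C(i,i)\le D^2$ on $\Gamma$, which holds at the start. Then $\rho\le2D$, and a stage gives estimates $\hat\Sigma$ that are accurate to $D^2/100$. After each stage, link any $i,j\in\Gamma\setminus\{c\}$ with $\hat\Sigma(i,j)>D^2/10$, and delete from $C$ every $i$ with $\hat\Sigma(i,i)>D^2/5$.

The survivors have $\Sigma_C(i,i)\le D^2/4$, and shrinking $C$ only lowers this value. By (F3), applied to $C\cup\{c\}$, the invariant holds at scale $D/2$. Since $\Sigma_C(i,i)\ge1$ for $i\in C$, every bus is eventually deleted.

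Buses in different branches have covariance zero and are never linked. Let $b$ be the neighbor of $c$ in some branch, and consider the stage at which $b$ is deleted. Every $i$ in that branch has $\pi_{ci}\ge\pi_{cb}\ge0$, so $\Sigma_C(i,b)\ge\Sigma_C(b,b)>0.19D^2$, and $i$ is linked to $b$. Hence the branches are the components of the link graph.
\end{IEEEproof}

\begin{lemma}[Calibrating lines]\label{lem:calib}
Given a bus $c$ in each cell and its neighbors in that cell, the lines joining them can be estimated as a skeleton requires, using $\lceil\log\kappa\rceil+1$ experiments of amplitude $O(W^2)$.
\end{lemma}
\begin{IEEEproof}
Inject $\sum_bs_b(\ee_b-\ee_c)$, where $b$ ranges over the neighbors. This raises the branch of $b$ by $s_b\ell_{cb}$ relative to $c$. Start with $s_b=1/\kappa$. Run $\lceil\log\kappa\rceil$ experiments with $a=1$ and $\xi=1/8$, and double $s_b$ whenever its reading is at most $3/8$. The product $s_b\ell_{cb}$ never exceeds $1$ and is doubled whenever it is at most $1/4$, so it ends in $(1/4,1]$. A last experiment with $\xi=\delta/8$ returns a reading $y_b\ge1/8$, and $\hat\ell_{cb}=y_b/s_b$ satisfies $|\ell_{cb}/\hat\ell_{cb}-1|\le\delta$.
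\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
For Step 2a, apply Lemma~\ref{lem:locate} with $C=\Gamma$. The voters are all buses of $\Gamma$, with one omitted if $|\Gamma|$ is even. Every tree has a bus $c$ whose removal leaves at most half of the voters in each component. The number of voters is odd, so each component has strictly fewer than half. Thus $c$ has the required property, and each branch has at most $|\Gamma|/2$ buses.

For Step 2c, apply Lemma~\ref{lem:locate} to each branch together with $c$, taking the branch as the candidates and $c$ as the only voter. The neighbor of $c$ has the required property. By (F2), a zero-sum injection in one branch creates no differences among $c$ and the other branches. All branches can therefore share their stages, and $\rho\le2D$ on the whole cell.

Step 2 halves the largest cell, so it is repeated at most $\log(n+1)$ times. Let $\alpha'$ be $\alpha$ divided by the maximum number of stages, which is $O(\log n\log(n\kappa))$. As long as the earlier stages have succeeded, the hypothesis of Lemma~\ref{lem:stage} holds for the next one. So all stages succeed with probability at least $1-\alpha$. Learning then takes
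\[
T_0=O\bigl(2^k\log n\,\log(n\kappa)\log(n\kappa/\alpha)\bigr)
\]
steps, with probes of amplitude at most $A_{\max}=O(W^2+\sqrt{\log(n\kappa/\alpha)})$. Every probe is undone, so \eqref{eq:dyn} gives $\norm{v(t)}\le\norm{v(1)}+T_0+A_{\max}$ during this phase.

Afterwards $F$ contains every line, so every voltage vector lies in $\Hc_k$. By \eqref{eq:smooth}, the call in Step 3 meets the hypotheses of Lemma~\ref{lem:flat}, and its output $u$ has $\norm{Xu-h}\le\norm{h}/2$. Each repetition of Step 3 lasts at most $2^k$ steps. If $R_m$ is the deviation after $m$ repetitions, then $R_0\le\norm{v(1)}+T_0$ and $R_{m+1}\le R_m/2+2^k$. During the next repetition the deviation is at most
\[
R_m+2^k+36W\le2^{-m}\norm{v(1)}+T_0+3\cdot2^k+36W .
\]
Choose $C_0$ so that $H\ge1+T_0+3\cdot2^k+36W+A_{\max}$. At least $\lfloor t/H\rfloor$ repetitions are complete by time $t$, and \eqref{eq:upper} follows. Randomness was used only in Steps 2a--2c.
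\end{IEEEproof}

\subsection{A feeder that is hard to control}

The idea of the lower bound is that the recursion in \FLAT{} cannot be avoided. We count the independent flow patterns that the controller uses at each spatial scale, and show that a safe controller must double this count from each scale to the next coarser one. The count cannot exceed the number of time steps. Set
\[
T=\bigl\lfloor2^{\sqrt{\log n}/11}\bigr\rfloor,\quad M=T^{100},\quad K=\lfloor\log T\rfloor+2,\quad L=\lceil\log n\rceil+1,\quad \sigma=T^{-2},\quad\beta=T^{-3}.
\]
We take $n$ large throughout. Then $M^K\le n$, $K\le L$, and $T$ exceeds any fixed power of $L$. We normalize so that $\vnom=0$, $q^c(0)=0$, $\eta=1$, and the admissible lengths are $[\kappa^{-1/2},\kappa^{1/2}]$. Line $i$ joins buses $i-1$ and $i$.

\paragraph{Reactances}
For $0\le j<K$, a \emph{block of level $j$} is a set $\{mM^j+1,\dots,(m+1)M^j\}\subseteq[1,n]$ with $m$ an integer. A block of positive level has $M$ \emph{children} one level below. Each block $J$ receives a multiplier $\lambda_J=1+\sigma Z_J$, where the $Z_J$ are independent standard normals. Line $e$ has length $\ell_e=\prod_{J\ni e}\lambda_J$.

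Let $f_t(e)=\sum_{l\ge e}q^c_l(t)$ be the flow on line $e$. For a block $J$, define
\[
p_t(J)=\sum_{e\in J}f_t(e)\prod_{J':\,e\in J'\subsetneq J}\lambda_{J'} .
\]
Thus $p_t(\{e\})=f_t(e)$, and $p_t(I)=\sum_J\lambda_Jp_t(J)$, summed over the children $J$ of $I$. The true response $h_t=Xq^c(t)$ and a distorted version of it are
\[
h_t(i)=\sum_{e\le i}f_t(e)\prod_{J\ni e}\lambda_J,\qquad
\tilde h_t(i)=\sum_{e\le i}f_t(e)\prod_{J:\,e\in J\subseteq[1,i]}\lambda_J .
\]
The increment of $h_t$ across a block $J$ is $p_t(J)\prod_{J'\supseteq J}\lambda_{J'}$.

\paragraph{Observations}
Let $\mathcal D$ be the family of dyadic intervals $\{m2^j+1,\dots,(m+1)2^j\}\subseteq[1,n]$. Each bus lies in at most $L$ of them, and each subinterval of $[1,n]$ is a disjoint union of at most $2L$ of them. With further independent standard normals $\zeta_{t,A}$, put
\[
y_t(i)=\tilde h_t(i)+\sigma\sum_{A\in\mathcal D:\,A\ni i}\zeta_{t,A},\qquad \chi_i=(-1)^i .
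\]
In the \emph{ideal process}, the controller is shown $v(1)=0$ and then $v(t+1)=y_t+t\chi/2$ for $t=1,\dots,T$.

Let $\mathcal G$ be the event that all $Z_J$ and $\zeta_{t,A}$ are at most $L$ in absolute value. It fails with probability at most $4n(T+1)e^{-L^2/2}=o(1)$. On $\mathcal G$, any product of at most $K$ multipliers is within $2L^2\sigma$ of $1$, and so is its reciprocal. In particular, the lengths are admissible. Let $\mathcal A$ be the event in the ideal process that $\mathcal G$ holds and $|p_t(J)|\le4T$ for all blocks $J$ and all $t\le T$.

\begin{lemma}[The ideal process is realizable]\label{lem:real}
Each outcome of $(Z,\zeta)$ in $\mathcal G$ defines an admissible disturbance with the following property. If the controller keeps $\norm{v(t)}\le T/8$ for all $t\le T+1$, then in the ideal process with the same seed, $\mathcal A$ holds and $|f_T(e)|\ge1$ for every line $e$.
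\end{lemma}
\begin{IEEEproof}
Set $\vpar(t)=t\chi/2+y_t-h_t$ as long as $t\le T$ and $\norm{h_s}\le T$ for all $s\le t$. Afterwards, hold $\vpar$ constant.

The maximal blocks inside $[1,i]$ partition it. Those of any one level form an interval and are strictly contained in the same blocks. This interval contributes to $\tilde h_t(i)$ the increment of $h_t$ across it, divided by a product of at most $K$ multipliers. Hence $\norm{h_t}\le T$ implies
\[
\norm{y_t-h_t}\le K\cdot2L^2\sigma\cdot2T+L^2\sigma\le1/4 .
\]
It follows that $\norm{w(t)}\le1$ and $\norm{\vpar(t)}\le T/2+1/4$ for all $t$.

Suppose that the controller keeps $\norm{v(t)}\le T/8$. Then $h_t=v(t+1)-\vpar(t)$ has norm at most $T$ for all $t\le T$. So the real and ideal processes coincide, and $|p_t(J)|\le4T$. Finally, $\norm{h_T+T\chi/2}\le T/4$, so $h_T$ changes by at least $T/4$ across every line. This gives $|f_T(e)|\ge1$.
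\end{IEEEproof}

A \emph{window of level $j$} is a group $S$ of $T$ consecutive level-$j$ blocks whose union starts just after a multiple of $TM^j$. The children of a block split into $M/T$ windows. Let $Q_S$ be the $T\times T$ matrix with entries $p_t(J)$, for $t\le T$ and $J\in S$. Let $r(S)$ be the number of singular values of $Q_S$ that exceed $T^{-4}$, and let $r_j$ be the minimum of $r(S)$ over the windows of level $j$.

\begin{theorem}[Rank doubling]\label{thm:double}
In the ideal process, for every controller, every $0\le j\le K-2$, and every $1\le d\le T$,
\[
\Pr\bigl(\mathcal A,\ r_j=d,\ r_{j+1}<2d\bigr)\le2nT^{-3dT}.
\]
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $\mathcal G$ holds and the controller keeps $\norm{v(t)}\le T/8$. By Lemma~\ref{lem:real}, $\mathcal A$ holds and $r_0\ge1$. Since $r_{K-1}\le T<2^{K-1}$, some $j$ has $r_j\ge1$ and $r_{j+1}<2r_j$. By Theorem~\ref{thm:double}, this has probability at most $2nKT^{1-3T}=o(1)$. By averaging, there is an outcome in $\mathcal G$ for which the controller succeeds with probability $o(1)$ over its seed. This outcome fixes the reactances and the disturbance, and $T/8\ge2^{\sqrt{\log n}/12}$.
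\end{IEEEproof}

\subsection{Proof of rank doubling}

Fix the controller's seed and a window $S^+$ of level $j+1$. In this subsection, $I$ ranges over the blocks of $S^+$ and $J$ over their children, and $Z$ denotes the vector of these $Z_J$. Condition on all other multipliers. We may assume that they satisfy the bounds in $\mathcal G$, since otherwise $\mathcal A$ fails.

For given flows, $p_t(J)$ does not depend on $Z$, while $p_t(I)$ and $\tilde h_t$ are affine in $Z$. The coefficient of $Z_J$ in $\tilde h_t(i)$ is $\sigma p_t(J)\omega_J(i)$, where
\[
\omega_J(i)=\mathbf 1\bigl[J\subseteq[1,i]\bigr]\prod_{J':\,J\subsetneq J'\subseteq[1,i]}\lambda_{J'} .
\]
The vector $\omega_J$ takes values in $[0,2]$, and its support splits into at most $K$ intervals on which it is constant. If $J_0$ precedes $J$ and they have the same parent, then $\omega_{J_0}-\omega_J$ is the indicator of $[\max J_0,\max J)$.

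For $\mu\in\R^n$, let $E(\mu)=\sum_{A\in\mathcal D}(\sum_{i\in A}\mu_i)^2$. Let $E_S(\mu)$ be the same sum restricted to those $A$ that lie in the union of a window $S$. Splitting intervals into dyadic ones and using Cauchy--Schwarz gives, for $J$ and $J_0$ in a level-$j$ window $S$,
\begin{equation}\label{eq:omega}
\langle\mu,\omega_J\rangle^2\le8L^3E(\mu),\qquad \langle\mu,\omega_J-\omega_{J_0}\rangle^2\le2L\,E_S(\mu).
\end{equation}

We next measure how unpredictable $p_t(I)$ is. Suppose for the moment that the flows are fixed in advance, so that all quantities are jointly Gaussian. Introduce auxiliary readings $\hat p_t(I)=p_t(I)+\beta\theta_{t,I}$ with independent standard normals $\theta_{t,I}$, and order the pairs $(t,I)$ lexicographically. Let $V_{t,I}$ be the variance of $p_t(I)$ given $y_1,\dots,y_{t-1}$ and all earlier auxiliary readings, and put
\[
N_{t,I}=\bigl(1+V_{t,I}/\beta^2\bigr)^{1/2}.
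\]
This is a function of $f_1,\dots,f_t$ alone. In the ideal process, we evaluate it at the flows that the controller actually chooses. The auxiliary readings are never shown to the controller.

\begin{lemma}[Rank forces unpredictability]\label{lem:det}
Fix $I$. Suppose that $|p_t(J)|\le4T$ for all $t\le T$ and all children $J$ of $I$, and that $r(S)\ge d\ge1$ for every level-$j$ window $S$ in $I$. Then $\prod_{t\le T}N_{t,I}\ge T^{43d}$.
\end{lemma}
\begin{IEEEproof}
Drop $I$ from the subscripts. The best predictor of $p_t(I)$ is affine in the conditioning variables. For $s<t$, let $\mu_{ts}\in\R^n$ be its coefficient on $y_s$, and let $c_{ts}$ be its coefficient on $\hat p_s(I)$. Put
\[
g_t(J)=p_t(J)-\sum_{s<t}\bigl(\langle\mu_{ts},\omega_J\rangle+c_{ts}\bigr)p_s(J).
\]
The prediction error is a linear combination of independent normals. Keep only the terms in $Z_J$ for $J\subset I$, in $\zeta_{s,A}$, and in $\theta_{s,I}$. None of these enters the auxiliary readings of other blocks, so
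\begin{equation}\label{eq:V}
V_t\ge\sigma^2\sum_{J\subset I}g_t(J)^2+\sigma^2\sum_{s<t}E(\mu_{ts})+\beta^2\sum_{s<t}c_{ts}^2 .
\end{equation}
For a level-$j$ window $S$ in $I$, let $\Delta_t(S)=\sum_{J\in S}g_t(J)^2+\sum_{s<t}E_S(\mu_{ts})$. By \eqref{eq:V}, $\sum_S\Delta_t(S)\le V_t/\sigma^2\le N_t^2/T^2$. There are $M/T$ windows, so one of them satisfies
\begin{equation}\label{eq:cheap}
\sum_{t\le T}\Delta_t(S)/N_t^2\le1/M .
\end{equation}

Fix this $S$ and a block $J_0\in S$. Let $U$ be the lower triangular $T\times T$ matrix with
\[
U_{tt}=1/N_t,\qquad U_{ts}=-\bigl(\langle\mu_{ts},\omega_{J_0}\rangle+c_{ts}\bigr)/N_t\quad(s<t).
\]
We bound $\det U=\prod_tN_t^{-1}$ through the singular values of $U$. First,
\[
N_t\,(UQ_S)_{t,J}=g_t(J)+\sum_{s<t}\langle\mu_{ts},\omega_J-\omega_{J_0}\rangle\,p_s(J).
\]
By \eqref{eq:omega} and Cauchy--Schwarz, the square of the right side is at most $2g_t(J)^2+64LT^3\sum_{s<t}E_S(\mu_{ts})$. Summing over $J\in S$ and $t$, and using \eqref{eq:cheap}, gives $\norm{UQ_S}_F^2\le64LT^4/M$. The matrix $Q_S$ has $d$ singular values above $T^{-4}$. On the span of the corresponding left singular vectors, $U$ therefore has Euclidean operator norm at most $8\sqrt L\,T^6/\sqrt M\le T^{-43}/e$. Hence $d$ singular values of $U$ are at most $T^{-43}/e$.

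Second, by \eqref{eq:omega}, \eqref{eq:V}, and Cauchy--Schwarz,
\[
N_t^2\sum_sU_{ts}^2\le1+\Bigl(\frac{8L^3}{\sigma^2}+\frac1{\beta^2}\Bigr)V_t\le\Bigl(1+\frac1T\Bigr)N_t^2 .
\]
Thus $\norm{U}_F^2\le T+1$. Since $x\le e^{(x^2-1)/2}$ for $x\ge0$, the other $T-d$ singular values have product at most $e^{(d+1)/2}\le e^d$. Altogether, $\det U\le T^{-43d}$.
\end{IEEEproof}

The next lemma shows that feedback cannot steer unpredictable quantities to a prescribed target. Its proof is a Gaussian integration in the spirit of the method of mixtures \cite{abbasi2011}.

\begin{lemma}[Unpredictability survives feedback]\label{lem:ball}
For every fixed $T\times T$ matrix $z$, the ideal process satisfies
\[
\E\Bigl[\exp\bigl(-\norm{Q_{S^+}-z}_F^2/(2\beta^2)\bigr)\prod_{t,I}N_{t,I}\Bigr]\le1 .
\]
\end{lemma}
\begin{IEEEproof}
The quantity in brackets is the product of the factors $N_{t,I}\,\phi_{t,I}$, where $\phi_{t,I}=\exp(-(p_t(I)-z_{t,I})^2/(2\beta^2))$. We show that including the factors one at a time, in lexicographic order, never increases the expectation.

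Consider the factor $(t,I)$ and condition on $y_1,\dots,y_{t-1}$. This fixes $f_1,\dots,f_t$ and every $N_{s,I'}$ with $s\le t$. By Bayes' rule, the conditional density of $Z$ is proportional to its prior density times the product, over $s<t$, of the noise density at $y_s-\tilde h_s$. This is the same law as if the flows had been fixed in advance.

Reweighting this law by all the earlier factors $\phi_{s,I'}$ is the same as conditioning on $\hat p_s(I')=z_{s,I'}$ in the fixed-flow model. Under the reweighted law, $p_t(I)$ is therefore Gaussian with variance $V_{t,I}$. Whatever its mean, the expectation of $\phi_{t,I}$ is at most $(1+V_{t,I}/\beta^2)^{-1/2}=1/N_{t,I}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:double}]
We use a net of low-rank matrices, as in \cite{candes2011}. Suppose that $\mathcal A$ holds, $r_j=d$, and $r(S^+)<2d$. Let the columns of $Y$ be the leading $\min\{2d,T\}$ left singular vectors of $Q_{S^+}$, and let $Y'=Y^\top Q_{S^+}$. Then $\norm{Q_{S^+}-YY'}_F\le T^{-7/2}$. The entries of $Y$ and $Y'$ are at most $1$ and $4T^{3/2}$ in absolute value, respectively.

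Round these entries toward zero to multiples of $T^{-8}$. This changes the product by at most $5T^{-9/2}$ in Frobenius norm, so the rounded product $z$ has $\norm{Q_{S^+}-z}_F\le\beta$. There are at most $4dT$ rounded entries, each with at most $T^{10}$ possible values. Hence $z$ belongs to a fixed set of at most $T^{40dT}$ matrices.

Apply Lemma~\ref{lem:det} to each of the $T$ blocks of $S^+$. For this $z$, the random variable in Lemma~\ref{lem:ball} is then at least $e^{-1/2}T^{43dT}$. By Markov's inequality and a union bound over $z$, the event has probability at most $2T^{-3dT}$. Remove the conditioning and sum over the at most $n$ windows $S^+$.
\end{IEEEproof}

\section{Case Study}\label{sec:case}

We illustrate the accumulation of errors on an example that can be solved by hand. Take a path whose odd lines have reactance $\xmin$ and whose even lines have reactance $\kappa\xmin$. Start from $v(1)=\vnom$ and $q^c(0)=0$, with $\vnom$ midway between the limits. Let $w(1)=\eta\chi$ be the alternating pattern used above, and let all later disturbances vanish.

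Run the projection-based controller of \cite{yeh2024} with no ramping cost, a positive definite voltage cost, and injection limits that do not bind. Let its initial model $\hat X$ assign the reactance $\xmin$ to every line. Its first action is zero, so the first observation leaves $\hat X$ unchanged. It then plays $u(2)=-\eta\hat X^{-1}\chi$. This correction is exact across each odd line and overshoots by $2(\kappa-1)\eta$ across each even line, always in the same direction. At the end of the feeder,
\[
|v_n(3)-\vnom_n|=2(\kappa-1)\lfloor n/2\rfloor\,\eta .
\]
A single disturbance of size $\eta$ has caused an excursion linear in $n$. Under any admissible disturbance, and without being told that the grid is a path, Algorithm~\ref{alg:main} keeps the deviation at $n^{o(1)}\eta$ with high probability, for fixed $\kappa$. This comparison is asymptotic, and we report no simulations.

\section{Conclusion}

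For fully metered and fully actuated radial grids under linearized dynamics, with reactances known up to a fixed factor $\kappa>1$, learning without violations requires a headroom of $2^{\Theta(\sqrt{\log n})}$ times the per-step disturbance. The obstacle is the accumulation of small reactance errors along a feeder, and it is already present when the topology is known.

Our results describe a growth rate. The constants in the exponent, $1/12$ and $\sqrt2$, do not match, and the lower bound takes effect only at sizes far beyond any real feeder. The upper bound does not cover saturating inverters or uncontrolled buses, both of which the mistake bound of \cite{yeh2024} allows. It also remains open whether a deterministic controller can achieve the same rate when the topology is unknown, and whether a randomized one can do better against loads that do not react to its actions.

\end{document}
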